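# When Do Super Arms Speed Up Beam Alignment? A Loop-Counting Dichotomy for Fine Codebooks under Signal-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the bandit beam alignment (BA) problem of Wei, Zhong and Tan, an $N$-antenna transmitter seeks the best of $K$ beams. It may probe *super arms*, which are normalized sums of at most $J$ consecutive beams, and the variance of a reward is proportional to its mean. We determine how much super arms can help in the limit where the risk $\delta$ tends to zero and then $K\to\infty$, with the channel fixed and $J\sim WK/N$. The answer depends on the *loops* of the channel, that is, the self-intersections of its integrated beam pattern that a super arm can span. For almost every channel in $\mathbb C^N$ and most $K$, the optimal time is $\Theta(K^2)\ln(1/\delta)$ if there are at most $N-2$ loops, as it is without super arms. It is $\Theta(1)\ln(1/\delta)$ if there are at least $N-1$. For i.i.d. Gaussian channels and large $N$, this gives a sharp threshold $W^*\in(2,\infty)$ in the group width. For random channels with a known number $L\ge2$ of paths, $W=1$ gives the full gain with probability tending to one as $N\to\infty$. The results extend to fast Rayleigh fading, where the noise floor caps the gain.

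## I. Introduction

A millimeter-wave link must find a good beam before it can carry data, and the search takes longer as the codebook becomes finer. A common remedy is to probe several neighboring beams at once.

Wei, Zhong and Tan [1] modeled this search as fixed-confidence pure exploration. Their model has an oversampled codebook, equal-weight sums of consecutive beams, and rewards whose variance vanishes with their mean. Their algorithm, 2PHT&S, runs a variant of Track-and-Stop [2] on groups and then on single beams. Their lower bound involves single beams only and treats the means as unrelated. The value of grouping is therefore left undetermined.

Several works address related questions. Liu *et al.* [3] showed that, under additive noise, exhaustive search is asymptotically more reliable than hierarchical search. Ghatak [4] used the reward law of [1] with a fixed budget and non-consecutive groups, neglecting the cross terms within a group. Lattimore and Hao [5] studied power measurements with arbitrary probing vectors and constant noise variance. Lumbreras and Tomamichel [6] showed that noise vanishing at an unknown action changes the regret rate of linear bandits. The use of a pattern's null, rather than its peak, is classical in radio direction finding. In the model of [1], however, a null cannot be steered. The learner has only the nulls that the fixed sums happen to produce.

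These nulls are self-intersections of a plane curve. Kalmykov and Kovalev [7] bounded the number of self-intersections of trigonometric curves and showed that they are generically transversal. Rivin [8] studied their expected number for random curves. We need to know, in addition, whether they impose independent conditions on the curve. Our argument for this is a real version of the differentiation proof of the trisecant lemma (see [9]).

In this paper, we first find the optimal order of the time complexity without super arms and bound the gain that super arms can offer. Second, we prove that almost every channel attains either the full gain or only a constant gain, according to its number of loops. Third, we decide which case occurs for i.i.d. and for sparse channels. Table I summarizes the orders.

**Table I.** Coefficient of $\ln(1/\delta)$ under the reward law of [1], for almost every channel in $\mathbb C^N$ and most large $K$.

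| Setting | Order |
|---|---|
| Unrelated base arms, as in [1, Theorem 1] | $\Omega(K^4)$ |
| Channel model used, base arms only | $\Theta(K^2)$ |
| Super arms, at most $N-2$ loops | $\Theta(K^2)$ |
| Super arms, at least $N-1$ loops | $\Theta(1)$ |

The constants depend on the channel and on $N$. We make no claim about the moderate oversampling $K/N\approx2$ simulated in [1].

Section II gives the model and the lower bound. Section III proves the dichotomy, Section IV applies it to three channel scenarios, and Section V concludes.

## II. Problem Formulation

### A. System Model

Consider a half-wavelength uniform linear array with $N\ge2$ antennas, and let $j=\sqrt{-1}$. The beams, or *base arms*, are
$$\mathbf f_k=N^{-1/2}(e^{-jn\theta_k})_{n=0}^{N-1},\qquad \theta_k=-\pi+2\pi k/K,\quad 0\le k<K.$$
We absorb the transmit power and the factor $N^{-1/2}$ into the channel $h\in\mathbb C^N$. Its *pattern* is $H(\theta)=\sum_nh_ne^{jn\theta}$, and $\Phi=|H|^2$. Likewise, $G$ denotes the pattern of $g$.

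Let $\mathcal A$ consist of all sets $\{k_1,\dots,k_2\}$ of at most $J$ consecutive indices. As in the problem setup of [1], a super arm $A\in\mathcal A$ is normalized to unit norm, so its signal power is
$$\mu_A(h)=\Big|\sum_{k\in A}H(\theta_k)\Big|^2\Big/\Big\|\sum_{k\in A}\mathbf f_k\Big\|^2 .$$
Rewards are independent given the arms and follow one of two laws.

- **Heteroscedastic Gaussian (HG).** The reward is $\mathcal N(\mu_A,2\sigma^2\mu_A)$, with $\sigma>0$ known and fixed. This is the law of [1]. We set $\nu=0$.
- **Fast Rayleigh fading (RF).** The reward is exponential with mean $\mu_A+\nu$, where $\nu\in[0,1]$ is a known noise floor. This is the received power when the whole channel is multiplied by a fresh $\mathcal{CN}(0,1)$ scalar in each slot.

In both cases the mean reward is $\bar\mu_A=\mu_A+\nu$. The KL divergence between the laws with means $x$ and $y$ is
$$D_{\rm RF}(x,y)=\frac xy-1-\ln\frac xy,\qquad D_{\rm HG}(x,y)=\frac12D_{\rm RF}(x,y)+\frac{(x-y)^2}{4\sigma^2y}.$$
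We write $D$ for either one. It is $0$ if both means vanish and $\infty$ if exactly one does, and $0\cdot\infty=0$. For bounded $x>0$ there are constants $c,C>0$ with
$$c\min\{1,(y/x-1)^2\}\le D(x,y)\le C\,\frac{(x-y)^2}{xy}.\tag{1}$$

### B. Problem Setup

The learner knows that $h$ lies in a class $\mathcal M$. This is either $\mathbb C^N$ or the class of channels with at most $L$ paths,
$$\mathcal M_L=\Big\{h:\ h_n=\sum_{l=1}^L\beta_le^{-jn\phi_l},\ \beta_l\in\mathbb C,\ \phi_l\in\mathbb R\Big\}.$$
Both classes are invariant under complex scaling and under the rotations $H\mapsto H(\cdot+t)$.

An algorithm is *$\delta$-PAC* if, on every channel in $\mathcal M$, it stops and recommends a suboptimal beam with probability at most $\delta$. It must also stop almost surely whenever the optimal beam $k^*$ is unique. Its stopping time is $\tau$.

Fix $W\in(0,N]$ and let $K\to\infty$ with $J/K\to W/N$. The choice $J=2\lceil K/N\rceil-1$ of [1] gives $W=2$. Define
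$$\mathcal D=\{(a,b):-\pi\le a\le b\le\pi,\ b-a\le2\pi W/N\}.$$
For $p=(a,b)$, let
$$v_p(g)=\int_a^bG(\theta)\,d\theta,\qquad F_g(p)=\frac{v_p(g)}{b-a},\qquad F_g(a,a)=G(a).$$
Associate $A=\{k_1,\dots,k_2\}$ with $p_A=(\theta_{k_1}-\pi/K,\ \theta_{k_2}+\pi/K)$, and write $\operatorname{sinc}x=\sin(x)/x$. Integrating $e^{jn\theta}$ over each grid cell gives
$$\mu_A(g)=\chi_A|F_{\tilde g}(p_A)|^2,\qquad \tilde g_n=\frac{g_n}{\operatorname{sinc}(n\pi/K)}.\tag{2}$$
Here $\chi_A=|A|^2/\|\sum_{k\in A}\mathbf f_k\|^2\in[1,N]$, and $\|\tilde g-g\|=O(K^{-2})\|g\|$.

**Definition 1.** A *loop* of $h$ is a point $p=(a,b)\in\mathcal D$ with $a<b$ and $v_p(h)=0$. It is *transversal* if $\Im(\overline{H(a)}H(b))\ne0$. The number of loops is $M=M(h,W)$.

A loop is thus a self-intersection of the curve $\theta\mapsto\int_0^\theta H$. It is transversal exactly when it is a nondegenerate zero of $F_h$.

**Definition 2.** A channel is *regular* if the following hold.

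- (R1) $\Phi$ has a unique maximizer $\theta^*$ modulo $2\pi$, and $\Phi''(\theta^*)<0$.
- (R2) $F_h$ has no zero on $\partial\mathcal D$, and every loop is transversal.
- (R3) $\theta^*/\pi$ is irrational, and so is $a/\pi$ for every loop $(a,b)$.

By (R2), $\Phi>0$ and $M<\infty$. From now on, positive constants $c,C$ may depend on $h,N,\mathcal M,W,\sigma$, but not on $K,\nu,\delta$. We write $\asymp$ for equality up to such constants.

Let $\Delta_K$ be the gap between the two largest base-arm means, and put
$$\gamma_K=K^2\Delta_K,\qquad \kappa_K=\min\Big\{1,\ K\min_{A\in\mathcal A}\sqrt{\mu_A(h)}\Big\}.$$
Our bounds concern all sufficiently large $K$ with $\gamma_K>0$. A bound holds *for most $K$* if, for each $\varepsilon>0$, it holds outside a set of upper density at most $\varepsilon$, with constants that may depend on $\varepsilon$.

**Lemma 1.** Almost every $h\in\mathbb C^N$ is regular. If $h$ is regular, then $\gamma_K\le C$, and $\gamma_K,\kappa_K\ge c$ for most $K$.

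Let $\mathrm{Alt}_k$ be the set of $g\in\mathcal M$ for which beam $k$ is suboptimal, and let $\mathrm{Alt}=\mathrm{Alt}_{k^*}$. Since $\Phi'(\theta^*)=0$, we have $H'(\theta^*)=j\lambda H(\theta^*)$ for some real $\lambda$. Define
$$u(g)=G'(\theta^*)-j\lambda G(\theta^*).$$
Along a curve $g_t$ with $g_0=h$,
$$\partial_t\partial_\theta|G_t(\theta)|^2\big|_{t=0,\,\theta=\theta^*}=2\Re\big[\overline{H(\theta^*)}\,u(\dot g_0)\big].\tag{3}$$
Thus $u$ measures how a perturbation moves the peak.

**Lemma 2.** Let $h\in\mathcal M$ be regular.

(a) Every $g\in\mathrm{Alt}$ satisfies $\||G|^2-\Phi\|_\infty\ge c\gamma_K/K$.

(b) For each $K$, let $(g_t)_{|t|\le1}$ be a curve in $\mathcal M$ with $g_0=h$. Suppose that its first two derivatives are bounded and that (3) is bounded away from zero, uniformly in $K$. Then $g_t\in\mathrm{Alt}$ for some $|t|\le C\gamma_K/K$.

Both lemmas are proved in Appendix A.

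### C. Lower Bound on the Time Complexity

For a probability vector $\mathbf w$ on $\mathcal A$, define
$$Z(\mathbf x,k,\mathbf w)=\inf_{g\in\mathrm{Alt}_k}\sum_Aw_AD(x_A,\bar\mu_A(g)),\qquad c_J^*(h)^{-1}=\sup_{\mathbf w}Z(\bar{\boldsymbol\mu}(h),k^*,\mathbf w).$$
The quantity $c_1^*(h)$ is defined in the same way with base arms only.

**Theorem 1.** Let $h\in\mathcal M$ be regular. Every $\delta$-PAC algorithm satisfies $\mathbb E_h[\tau]\ge c_J^*(h)\ln\frac1{4\delta}$, and
$$c_J^*(h)\ge c\,(\kappa_K^2+K^2\nu).$$

*Proof.* Let $T_A$ be the number of pulls of $A$. The change-of-measure inequality [10, Lemma 1] gives
$$\sum_A\mathbb E_h[T_A]\,D(\bar\mu_A(h),\bar\mu_A(g))\ge\ln\frac1{4\delta}\qquad(g\in\mathrm{Alt}).$$
Dividing by $\mathbb E_h[\tau]$ proves the first claim, as in [2].

For the second, take $G=H(\cdot+2\pi/K)$, which lies in $\mathrm{Alt}$. By (2),
$$\big|\sqrt{\mu_A(g)}-\sqrt{\mu_A(h)}\big|\le C/K.\tag{4}$$
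If $A+1\in\mathcal A$, then $\mu_A(g)=\mu_{A+1}(h)$. Otherwise $p_A$ is close to $\partial\mathcal D$, and $\mu_A(g)\ge c$. Hence $x=\bar\mu_A(h)$ and $y=\bar\mu_A(g)$ are both at least $\kappa_K^2/K^2+\nu$. By (4), $(x-y)^2\le CK^{-2}\max\{x,y\}$. Now (1) gives $D(x,y)\le C/(\kappa_K^2+K^2\nu)$ for every $A$. ∎

## III. The Gain from Super Arms

### A. A Baseline: Base Arms Only

**Theorem 2.** If $h\in\mathcal M$ is regular, then $c_1^*(h)\asymp K^2/\gamma_K^2$.

*Proof.* For $G_t=H(\cdot+t)$, the quantity (3) equals $\Phi''(\theta^*)\neq0$. Lemma 2(b) gives an alternative with $|t|\le C\gamma_K/K$. Since $\Phi\ge c$, every base arm has divergence at most $Ct^2$. This proves the lower bound.

For the upper bound, put equal weights on the beams nearest to $2N-1$ equally spaced angles. The values at these beams control the supremum of any trigonometric polynomial of degree at most $N-1$, uniformly for large $K$. By Lemma 2(a), every alternative changes one of their means by at least $c\gamma_K/K$. Apply (1). ∎

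In [1, Theorem 1], the alternatives are arbitrary mean vectors. Raising the second-best mean by $2\Delta_K$ costs a divergence of $O(\Delta_K^2)$, so the coefficient there is $\Omega(K^4/\gamma_K^2)$. That bound constrains algorithms that treat the base arms as unrelated. It is not a lower bound for algorithms that use the channel model.

### B. A Two-Phase Algorithm

The following standard explore-then-verify scheme (compare [2], [11]) attains $c_J^*$ up to an absolute constant. We make no claim about its computational cost.

Means are estimated by maximum likelihood. For RF, the estimate is the sample mean. For HG, it is $(\sigma^4+\overline{R^2})^{1/2}-\sigma^2$, where $\overline{R^2}$ is the average squared reward. The squared rewards also form the test statistic in [4].

In epoch $m=1,2,\dots$, let $n_m=\lceil2^{m/2}\rceil$.

- **Phase I.** Pull each super arm $n_m$ times and form estimates $\mathbf x'$. Choose $(k,\mathbf w)$ with
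$$Z(\mathbf x',k,\mathbf w)\ge\tfrac12\min\{2^m,\ \sup Z(\mathbf x',\cdot,\cdot)\}.$$
- **Phase II.** Pull each $A$ another $n_m+\lceil2^mw_A\rceil$ times and form estimates $\mathbf x''$ from these new rewards. Stop and recommend $k$ if
$$2^mZ(\mathbf x'',k,\mathbf w)\ge2\ln(3^{|\mathcal A|}2^m/\delta).$$

**Lemma 3.** This algorithm is $\delta$-PAC. For every $h\in\mathcal M$ with a unique optimal beam,
$$\limsup_{\delta\to0}\frac{\mathbb E_h[\tau]}{\ln(1/\delta)}\le24\,c_J^*(h).$$

The proof is in Appendix B. It remains to evaluate $c_J^*$.

### C. Time Complexity Analysis

**Theorem 3.** Let $\mathcal M=\mathbb C^N$. For almost every $h$, the following hold.

(i) If $M\le N-2$, then $c_J^*(h)\asymp c_1^*(h)\asymp K^2/\gamma_K^2$.

(ii) If $M\ge N-1$, then
$$c_J^*(h)\le C\,(1+K^2\nu)/\gamma_K^2,\tag{5}$$
and $c_J^*(h)\asymp1+K^2\nu$ for most $K$.

The functional $u$ and the functionals $v_p$ of the loops all annihilate $h$, so their rank is at most $N-1$. The next lemma says that generically there is no other constraint.

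**Lemma 4.** For almost every $h\in\mathbb C^N$, with loops $p_1,\dots,p_M$, any $N-1$ or fewer of $u,v_{p_1},\dots,v_{p_M}$ are linearly independent over $\mathbb C$.

Call $h$ *pinned in $\mathcal M$* if $\max_i|v_{p_i}(r)|\ge c\|r\|$ for all sufficiently small $r\perp h$ with $h+r\in\mathcal M$.

**Lemma 5.** If $h$ is regular and pinned in $\mathcal M$, then (5) holds.

These lemmas are proved in Appendices C and D.

*Proof of Theorem 3.* Let $h$ be regular and satisfy the conclusion of Lemma 4.

In case (ii), the common kernel of the $v_{p_i}$ is $\mathbb Ch$, so $h$ is pinned. Lemma 5 gives (5). Theorem 1 and Lemma 1 give the matching order for most $K$.

In case (i), $u,v_{p_1},\dots,v_{p_M}$ are independent. Note that $F_{\tilde h}\to F_h$ in $C^2$. By (R2), the zeros of $F_{\tilde h}$ in a fixed compact neighborhood of $\mathcal D$ are points $\tilde p_i\to p_i$, and on this neighborhood
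$$|F_{\tilde h}(p)|\ge c\min\{1,\ \min_i|p-\tilde p_i|\}.$$
By independence, there is a bounded sequence $r=r_K$ with $u(r)=H(\theta^*)$ and $v_{\tilde p_i}(\tilde r)=0$ for all $i$. The function $F_{\tilde r}$ is uniformly Lipschitz and vanishes at every $\tilde p_i$. Therefore
$$|F_{\tilde r}|\le C|F_{\tilde h}|$$
on the whole neighborhood, which contains every $p_A$ for large $K$.

Let $g_t=h+tr$. By (2), $|\mu_A(g_t)-\mu_A(h)|\le C|t|\mu_A(h)$ for all $A$ and $|t|\le1$. For small $t$, every super arm therefore has divergence at most $Ct^2$. Lemma 2(b) gives an alternative with $|t|\le C\gamma_K/K$, so $c_J^*\ge cK^2/\gamma_K^2$. Finally, $c_J^*\le c_1^*$, and Theorem 2 applies. ∎

**Remark 1.** The gain requires noise that scales with the signal. Under RF, the gain in case (ii) is of order $\min\{K^2,1/\nu\}$ for most $K$. The HG law is obtained in [1] by dropping $|n|^2$ from $|\sqrt{\mu_A}+n|^2$, where $n\sim\mathcal{CN}(0,\sigma^2)$. If that term is kept, data processing bounds the divergence by $(\sqrt{\mu_A(g)}-\sqrt{\mu_A(h)})^2/\sigma^2$. Then (4) gives $c_J^*\ge cK^2$ for every $J$.

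## IV. Results for Three Channel Scenarios

### A. Two Antennas

Let $N=W=2$ and $\mathcal M=\mathbb C^2$, and consider
$$H_1(\theta)=\tfrac2\pi-e^{j(\theta-1)},\qquad H_2(\theta)=1-\tfrac2\pi e^{j(\theta-1)}.$$
Both channels are regular. The first has the single loop $(1-\pi/2,\,1+\pi/2)$, and the second has none. The conclusion of Lemma 4 is automatic for $N=2$.

Under HG, $c_J^*$ is therefore $\Theta(1)$ for $H_1$ and $\Theta(K^2)$ for $H_2$, for most $K$. Yet $|H_1|=|H_2|$. Hence no function of the base-arm means can characterize the time complexity with super arms.

### B. Rich Scattering

Let $\operatorname{Si}(x)=\int_0^x\frac{\sin t}t\,dt$ and $\operatorname{Cin}(x)=\int_0^x\frac{1-\cos t}t\,dt$. For $w>0$, define
$$I=\frac{\operatorname{Si}(2\pi w)+j\operatorname{Cin}(2\pi w)}{2\pi},\qquad V=w^2\int_0^1\operatorname{sinc}^2(\pi w\xi)\,d\xi,$$
$$s=1-\frac{|I|^2}V,\qquad q=e^{j\pi w}\operatorname{sinc}(\pi w)-\frac{I^2}V,\qquad \rho(w)=\frac{s^2-\Re(q^2)}{2\pi V\sqrt{s^2-(\Re q)^2}}.$$

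**Theorem 4.** Fix $W>0$, and let $h\sim\mathcal{CN}(0,\mathbf I_N)$ and $\mathcal M=\mathbb C^N$. As $N\to\infty$,
$$M/N\to\Lambda(W):=\int_0^W\rho(w)\,dw\quad\text{in probability}.$$
The equation $\Lambda(W^*)=1$ has a unique solution, and $2<W^*<\infty$. With probability tending to one, case (i) of Theorem 3 holds if $W<W^*$, and case (ii) holds if $W>W^*$.

The proof is in Appendix E. Rough quadrature suggests $W^*\approx20$, but only the stated bounds are proved. On these channels, the group size used in [1] gains at most a factor independent of $K$.

### C. Sparse Multipath

With few paths, much narrower groups suffice.

**Theorem 5.** Fix $L\ge2$ and $W\ge1$, and let $\mathcal M=\mathcal M_L$. Suppose that $(\phi_l,\beta_l)_{l\le L}$ has a density that does not depend on $N$. With probability tending to one as $N\to\infty$, the channel is regular and satisfies (5). On this event, for most $K$,
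$$c_1^*(h)\asymp K^2,\qquad c_J^*(h)\asymp1+K^2\nu.$$

The proof is in Appendix F. It uses $2L-1$ loops in the sidelobes, away from every path. A rule that keeps only the strongest groups discards these super arms.

## V. Conclusion

We have determined the optimal order in $K$ of high-confidence BA with consecutive equal-weight super arms under signal-dependent noise. For almost every unrestricted channel, super arms improve this order in the HG model exactly when there are at least $N-1$ loops. The gain is then of order $K^2$ for most $K$, which is the largest possible. The dependence of the constants on $N$ and the cost at moderate confidence remain open.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use parametric transversality [12, Ch. 2]. If $0$ is a regular value of a smooth map $f(h,x)$, then it is a regular value of $f(h,\cdot)$ for almost every $h$.

The map $h\mapsto F_h(p)$ is onto $\mathbb C$ for every $p$. Applying transversality on the interior of $\mathcal D$ shows that all loops are transversal. On a set of dimension at most one, a regular value in $\mathbb C$ is not attained. Applying this to the sides and corners of $\mathcal D$, and to the lines $a\in\pi\mathbb Q$, gives (R2) and the loop part of (R3).

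Where $H(\theta)\ne0$, the derivative of $\Phi'(\theta)$ with respect to $h$ is nonzero. So the maxima of $\Phi$ are nondegenerate for almost every $h$. The convex function $h\mapsto\max\Phi$ is differentiable almost everywhere. At such a point, every maximizer $\theta$ gives the same gradient $2H(\theta)(e^{-jn\theta})_n$, and this vector determines $\theta$. This proves (R1). Rotations preserve Lebesgue measure and shift $\theta^*$, so Fubini's theorem completes (R3).

For the second claim, put
$$d_K(x)=\operatorname{dist}\big(K(x+\pi)/(2\pi),\ \mathbb Z+\tfrac12\big).$$
Taylor expansion at the peak and at the loops $(a_i,b_i)$ gives
$$\gamma_K=4\pi^2|\Phi''(\theta^*)|\,d_K(\theta^*)+O(1/K),\qquad \kappa_K\ge c\min\{1,\min_id_K(a_i)\}-O(1/K).$$
By (R3) and Weyl's theorem, each of these sequences $d_K$ is equidistributed in $[0,\frac12]$. ∎

*Proof of Lemma 2.* We index the beams cyclically in this proof.

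(a) Suppose that $\Psi=|G|^2$ satisfies $\|\Psi-\Phi\|_\infty<c\gamma_K/K$. Since the degree is bounded, the first two derivatives of $\Psi-\Phi$ obey the same bound up to a constant. By (R1), for large $K$, $\Psi$ is strictly concave on a fixed interval around $\theta^*$, and its maximum over the grid lies there. If $c$ is small enough, then
$$\Psi(\theta_{k^*})-\Psi(\theta_{k^*\pm1})\ge\frac{\gamma_K}{K^2}-\frac{2\pi}K\|\Psi'-\Phi'\|_\infty>0.$$
By concavity, $k^*$ is optimal for $g$, so $g\notin\mathrm{Alt}$.

(b) By concavity, a neighbor $k'$ of $k^*$ is second best for $h$. Let
$$\psi(t)=K\big(|G_t(\theta_{k^*})|^2-|G_t(\theta_{k'})|^2\big).$$
Then $\psi(0)=\gamma_K/K$, $|\psi'(0)|\ge c$ by (3), and $|\psi''|\le C$. Hence $\psi(t)<0$ for some $|t|\le C\gamma_K/K$. ∎

## Appendix B: Proof of Lemma 3

Both laws are regular one-parameter exponential families, with sufficient statistics $R^2$ and $R$, respectively. By the Chernoff bound, the estimate $\hat x$ from $n$ rewards of mean $x$ satisfies $\mathbb P(nD(\hat x,x)\ge z)\le2e^{-z}$. Therefore $\mathbb E\,e^{nD(\hat x,x)/2}\le3$. If $x=0$, the estimate is exact.

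*Correctness.* Condition on the history up to the end of Phase I of epoch $m$. If $k$ is suboptimal, then $h\in\mathrm{Alt}_k$, so
$$2^mZ(\mathbf x'',k,\mathbf w)\le\sum_AT_A''\,D(x''_A,\bar\mu_A(h)),$$
where $T_A''$ counts the Phase II pulls. By Markov's inequality, the epoch stops with probability at most $\delta2^{-m}$. Summing over $m$ bounds the error probability by $\delta$.

*Stopping time.* Fix $x>0$. For $x'$ near $x$, uniformly in $y>0$,
$$|D(x',y)-D(x,y)|=O\big(|x'-x|(1+1/y)\big)=O\big(|x'-x|(1+D(x,y))\big).$$
Write $Z=Z(\bar{\boldsymbol\mu}(h),k,\mathbf w)$ and fix $\varepsilon>0$. Replacing the true means by sufficiently accurate estimates gives a value between $(1-\varepsilon)Z-\varepsilon$ and $(1+\varepsilon)Z+\varepsilon$, for all $k$ and $\mathbf w$. With $K$ fixed, both phases have this accuracy except with probability $O(e^{-\Omega(n_m)})$.

Let $\Gamma=1/c_J^*(h)$. It is positive, because every alternative changes some base-arm mean by at least $\Delta_K/2$. Also $Z=0$ for $k\ne k^*$. Take $\varepsilon$ small and $m$ large. An accurate epoch then selects $k^*$ and has $Z(\mathbf x'',k^*,\mathbf w)\ge\Gamma/3$. It stops provided that
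$$2^m\Gamma/3\ge2\ln(3^{|\mathcal A|}2^m/\delta).$$
The first such $m$ satisfies $2^m\le(12+o(1))\Gamma^{-1}\ln(1/\delta)$. The pulls up to that epoch total at most $(2+o(1))2^m$. Each later epoch is reached only if its predecessor was inaccurate, so later epochs contribute $O(1)$ in expectation. If $\Gamma=\infty$, the argument applies with any finite number in its place. ∎

## Appendix C: Proof of Lemma 4

The channels satisfying (R1) and (R2) form an open set of full measure. Cover it by countably many balls on which $M$ is constant and the $p_i$, $\theta^*$ and $\lambda$ are real-analytic in $h$. On each ball, a given family of the functionals is dependent either everywhere or only on a null set.

Suppose that a family of size $r+1\le N-1$ is dependent everywhere on a ball, and take a minimal such family. After shrinking the ball and relabeling,
$$y=\sum_{i=1}^rc_i(h)\,v_{p_i(h)},\tag{6}$$
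where the $c_i$ are smooth and nonzero, and $y$ is $u$ or $v_{p_{r+1}}$. In both cases, $y$ depends on $h$ through two *real* parameters, namely $(\theta^*,\lambda)$ or $(a_{r+1},b_{r+1})$. Since $y\ne0$, we have $r\ge1$.

Differentiating $v_{p_i}(h)=0$ gives
$$H(b_i)\dot b_i-H(a_i)\dot a_i=-v_{p_i}(\dot h).$$
The loops are transversal and $v_{p_1},\dots,v_{p_r}$ are independent. Hence $h\mapsto\mathbf p=(p_1,\dots,p_r)$ is a submersion onto an open subset of $\mathbb R^{2r}$.

*Step 1: The case $r=1$.* Here $N\ge3$. For an interval with midpoint $\bar\theta$ and width $w\in(0,2\pi)$, the $n$th coordinate of $v_p$ is $w\operatorname{sinc}(nw/2)e^{jn\bar\theta}$. The ratio of the coordinates $n=1$ and $n=0$ determines $p$. So distinct loops do not give proportional functionals.

The $n$th coordinate of $u$ is $j(n-\lambda)e^{jn\theta^*}$. If $u$ is proportional to $v_{p_1}$, then $\lambda\ne0$ and
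$$\operatorname{sinc}(nw/2)\,e^{jn(\bar\theta-\theta^*)}=1-n/\lambda,\qquad n=1,2.$$
This forces $1+\operatorname{sinc}w=\pm2\operatorname{sinc}(w/2)$. That equation has isolated solutions, whereas $w$ ranges over an open set. Hence $r\ge2$.

*Step 2: A consequence of (6).* Let $\mathcal N=\bigcap_{i\le r}\ker v_{p_i}$, and identify vectors with their patterns. Let $y_1,y_2$ be the partial derivatives of $y$ in its two real parameters.

Differentiate (6) in a direction that moves $a_1$ and no other coordinate of $\mathbf p$, and restrict to $\mathcal N$. This shows that $P\mapsto c_1P(a_1)$ is a real linear combination of $y_1$ and $y_2$ on $\mathcal N$. The same holds for $c_1P(b_1)$ and $c_2P(a_2)$. The last combination is nontrivial, because $H\in\mathcal N$ and $H(a_2)\ne0$.

If $P\in\mathcal N$ and $P(a_2)=0$, then $y_1(P)$ and $y_2(P)$ are therefore dependent over $\mathbb R$. So are $c_1P(a_1)$ and $c_1P(b_1)$. Thus, for an open set of $\mathbf p$,
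$$v_{p_1}(P)=\dots=v_{p_r}(P)=P(a_2)=0\ \Longrightarrow\ \Im\big(\overline{P(a_1)}P(b_1)\big)=0.\tag{7}$$

*Step 3: Analytic continuation.* Restrict to patterns of degree at most $r+1\le N-1$ in $e^{j\theta}$. Write the $r+1$ equations in (7) as
$$F_P(p_i)=0\ \ (i\ne2),\qquad P(a_2)=0,\qquad \frac{F_P(p_2)-P(a_2)}{b_2-a_2}=0.$$
Their coefficients are analytic on all of $\mathbb R^{2r}$. At $b_2=a_2$, the last equation becomes $P'(a_2)=0$.

Let $P_{\mathbf p}$ be the solution given by the signed maximal minors of this $(r+1)\times(r+2)$ system. By (7) and analyticity, $\Im(\overline{P_{\mathbf p}(a_1)}P_{\mathbf p}(b_1))=0$ for every $\mathbf p\in\mathbb R^{2r}$.

Take distinct $a_2,\dots,a_r\in(0,2\pi)$, set $b_i=a_i$ for $i\ge2$, and let $p_1=(-\varepsilon,\varepsilon)$. Call the resulting solution $P_\varepsilon$. Its integral over $p_1$ vanishes, so $P_\varepsilon(0)=-\varepsilon^2P_\varepsilon''(0)/6+O(\varepsilon^4)$. Hence
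$$P_\varepsilon(\pm\varepsilon)=\pm\varepsilon P'_\varepsilon(0)+\tfrac13\varepsilon^2P''_\varepsilon(0)+O(\varepsilon^3),$$
and
$$0=\Im\big(\overline{P_\varepsilon(-\varepsilon)}P_\varepsilon(\varepsilon)\big)=-\tfrac23\varepsilon^3\,\Im\big(\overline{P_0'(0)}P_0''(0)\big)+O(\varepsilon^4).\tag{8}$$

At $\varepsilon=0$, the equations prescribe simple zeros at $0,a_3,\dots,a_r$ and a double zero at $a_2$. These conditions are independent by Hermite interpolation. So $P_0\ne0$, and all $r+1$ of its roots lie on the unit circle. It follows that
$$P_0(\theta)=\alpha e^{j(r+1)\theta/2}R(\theta),$$
with $\alpha\ne0$, $R$ real, and $R(0)=0\ne R'(0)$. Therefore
$$\Im\big(\overline{P_0'(0)}P_0''(0)\big)=|\alpha|^2(r+1)R'(0)^2\ne0,$$
which contradicts (8). ∎

## Appendix D: Proof of Lemma 5

We prove the following claim. There is $\varepsilon_0>0$ such that, for $1/K\le\varepsilon\le\varepsilon_0$, some set $\mathcal B$ of at most $C$ super arms satisfies $\mu_A(h)\ge c\varepsilon^2$ for all $A\in\mathcal B$ and
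$$\eta(g):=\max_{A\in\mathcal B}\Big|\frac{\mu_A(g)}{\mu_A(h)}-1\Big|\ge\frac{c\gamma_K}{K\varepsilon}\qquad(g\in\mathrm{Alt}).\tag{9}$$

The claim implies the lemma. If $\nu>\varepsilon_0^2$, use Theorem 2. Otherwise take $\varepsilon=\max\{1/K,\sqrt\nu\}$. Then $\bar\mu_A(h)\asymp\mu_A(h)$ on $\mathcal B$. Uniform weights on $\mathcal B$, together with (1) and (9), give $c_J^*\le CK^2\varepsilon^2/\gamma_K^2$.

*Step 1: Arms for coarse identification.* Choose a finite set $Q$ of interior points of $\mathcal D$ at which $F_h\ne0$, such that the Hermitian forms $g\mapsto|F_g(p)|^2$ for $p\in Q$ span those for all $p\in\mathbb R^2$. This is possible by analyticity and finite dimension. Then $\max_Q|F_g|$ is a norm on $\mathbb C^N$.

If $|F_g|=|F_h|$ on $Q$, the equality holds everywhere. The curves $\int_0^\theta G$ and $\int_0^\theta H$ then have the same pairwise distances, so they differ by an isometry of the plane. Hence $G=\alpha H$ or $G=\alpha\overline H$, with $|\alpha|=1$. The second case is impossible, since $H$ is nonconstant and $G$ has no negative frequencies.

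Put into $\mathcal B$ a super arm nearest to each point of $Q$.

*Step 2: Three arms for each loop.* Let $\varepsilon'\in[2\pi\varepsilon,4\pi\varepsilon]$ be a multiple of $2\pi/K$. For each loop $p=(a,b)$, let $p^0$ be a nearest point of the form $p_A$. Add to $\mathcal B$ the super arms at
$$p^1=p^0+\varepsilon'(1,1),\qquad p^2=p^0+\varepsilon'(2,1),\qquad p^3=p^0+\varepsilon'(1,2).$$
They belong to $\mathcal A$ when $\varepsilon_0$ is small. Write $p^i=(a^i,b^i)$ and $z_i=v_{p^i}(\tilde h)/\varepsilon'$. Then
$$z_i=H(b)\frac{b^i-b}{\varepsilon'}-H(a)\frac{a^i-a}{\varepsilon'}+O(\varepsilon),$$
and both fractions lie in $[\frac12,\frac52]$. By transversality, $|z_i|\asymp1$, so these arms have $\mu_A(h)\asymp\varepsilon^2$. Moreover,
$$z_2-z_1=-H(a)+O(\varepsilon),\qquad z_3-z_1=H(b)+O(\varepsilon).\tag{10}$$

*Step 3: Proof of (9).* If the claim fails, there is a sequence with $\varepsilon\to0$ and alternatives $g$ such that $\eta=\eta(g)=o(\gamma_K/(K\varepsilon))$. In particular, $\eta\to0$. By Step 1, we may write
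$$g=\alpha(h+r),\qquad r\perp h,\quad r\to0,\quad|\alpha|\to1.$$
Any arm from Step 1 gives $|\alpha|^{-2}=1+O(\eta+\|r\|)$. Since $h+r\in\mathrm{Alt}$, Lemma 2(a) gives $\|r\|\ge c\gamma_K/K$.

As $h$ is pinned, some loop has $|v_p(r)|\ge c\|r\|$. Put $\zeta=v_p(r)/\varepsilon'$, so that $\|r\|\le C\varepsilon|\zeta|$. We have $v_{p^i}(\tilde r)/\varepsilon'=\zeta+O(\|r\|)$. By (2), the three arms of this loop give
$$\big|z_i+\zeta+O(\|r\|)\big|^2=|z_i|^2\big(1+O(\eta+\|r\|)\big).$$
Thus $\zeta$ is bounded, and
$$2\Re(\bar z_i\zeta)+|\zeta|^2=O(\eta+\|r\|),\qquad i=1,2,3.$$
Subtract the first equation from the other two. By (10) and transversality,
$$|\zeta|\le C(\eta+\|r\|)\le C\eta+C\varepsilon|\zeta|.$$
Hence $|\zeta|\le C\eta$, and so $\gamma_K/K\le C\|r\|\le C\varepsilon\eta$. This contradicts the choice of the sequence. ∎

## Appendix E: Proof of Theorem 4

We use the following facts [13, Theorem 6.2, Propositions 6.5 and 6.11]. Let $f:\mathbb R^2\to\mathbb C$ be a smooth Gaussian field with nondegenerate one-point laws. Almost surely, its zeros are nondegenerate and avoid any given segment. Their intensity is $\mathbb E[|\det f'|\mid f=0]$ times the density of $f$ at $0$.

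*Step 1: The intensity of loops.* The stationary process $H_N(x)=N^{-1/2}H(2\pi x/N)$ has covariance $N^{-1}\sum_ne^{2\pi jnx/N}$. Its derivatives of each order have bounded variance. It therefore converges in law, in $C^1$ on compact sets, to the circular Gaussian process $H_\infty$ with covariance $\int_0^1e^{2\pi j\xi x}d\xi$.

Loops correspond to zeros of $f(x,w)=\int_x^{x+w}H_\infty$ with $0<w\le W$. We apply the facts above to $f/w$, which is nondegenerate at $w=0$ as well. The field $f$ has variance $V$, and its Jacobian has modulus $|\Im(\overline{H_\infty(x)}H_\infty(x+w))|$.

Given $f=0$, the two endpoint values have variance $s$ and covariance $q$. We have $s>|q|$, because $1$, $e^{2\pi j\xi w}$ and $(e^{2\pi j\xi w}-1)/\xi$ are linearly independent in $L^2[0,1]$. Diagonalizing, the imaginary part above has the law of $\lambda_+E_1+\lambda_-E_2$, where $E_1,E_2$ are independent standard exponentials and
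$$\lambda_\pm=\tfrac12\Big(\Im q\pm\sqrt{s^2-(\Re q)^2}\Big).$$
Its mean absolute value is $(\lambda_+^2+\lambda_-^2)/(\lambda_+-\lambda_-)$. Dividing by $\pi V$ gives the intensity $\rho(w)>0$. By Cauchy–Schwarz,
$$\rho(w)\le s/(\pi V).\tag{11}$$

The corresponding intensities $\rho_N$ of $H_N$ converge pointwise to $\rho$. On $(0,W]$, the corresponding variances satisfy $V_N\ge cw^2$ and
$$s_N\le\mathbb E\Big|H_N(0)-w^{-1}\int_0^wH_N\Big|^2\le Cw^2,$$
with constants depending only on $W$. By (11) and dominated convergence, $\int_0^W\rho_N\to\Lambda(W)$.

*Step 2: Concentration.* Divide one period of $H_N$ into $N$ unit intervals. Let $M_i$ count the zeros of width at most $W$ that start in the $i$th interval. The $M_i$ are identically distributed. Their sum differs from $M$ only by zeros that wrap around the period, whose expected number is $O(1)$.

The count in a window is locally constant at any function whose zeros are nondegenerate and avoid the boundary. Hence $M_1$ converges in law. Its mean converges to the mean of the limit by Step 1, so the counts are uniformly integrable.

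The covariance of $H_N$ at cyclic distance $d$ is at most $1/(2d)$ in modulus. Two windows whose distance tends to infinity are thus asymptotically independent. For each fixed $T$, the variance of $N^{-1}\sum_i\min\{M_i,T\}$ therefore tends to zero. Letting $T\to\infty$ gives $M/N\to\Lambda(W)$ in probability.

*Step 3: The threshold.* As $w\to\infty$, we have $V\sim w/2$ and $|I|=O(\ln w)$. Hence $\rho(w)\sim1/(\pi w)$, and $\Lambda$ increases strictly from $0$ to $\infty$. It remains to show that $\Lambda(2)<1$.

For $w\le\frac12$, we have $V\ge w^2(1-\pi^2w^2/9)\ge0.72w^2$. Predicting $H_\infty(0)$ by $e^{-j\pi w/2}f(0,w)/w$ gives
$$s\le\int_0^1\big|1-e^{j\pi w(\xi-1/2)}\operatorname{sinc}(\pi w\xi)\big|^2d\xi\le\frac{\pi^2w^2}{12}+\frac{\pi^4w^4}{180}\le w^2.$$
So $\rho<0.45$ on $(0,\frac12]$.

For larger $w$, maximizing (11) over $V$ gives
$$\rho\le\frac1{4\pi|I|^2}=\frac{\pi}{\operatorname{Si}^2(2\pi w)+\operatorname{Cin}^2(2\pi w)}.$$
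For $x\ge\pi$, we have $\operatorname{Si}(x)\ge\operatorname{Si}(2\pi)>1.41$. The function $\operatorname{Cin}$ is increasing, with $\operatorname{Cin}(\pi)>1.64$ and $\operatorname{Cin}(2\pi)>2.43$. Thus $\rho<0.68$ on $[\frac12,1]$ and $\rho<0.40$ on $[1,2]$. Altogether,
$$\Lambda(2)<0.225+0.34+0.40<1.$$
The last assertion of the theorem follows from Theorem 3. ∎

## Appendix F: Proof of Theorem 5

By Lemma 5, Theorems 1 and 2, and Lemma 1, it suffices to show that $h$ is regular and pinned in $\mathcal M_L$ with probability tending to one.

*Step 1: Regularity.* Almost surely, the angles $\phi_l$ are distinct, and so are the moduli $|\beta_l|$. We have
$$N^{-1}H(\phi_l+x/N)\to\beta_l\,\frac{e^{jx}-1}{jx}$$
in $C^2$ on compact sets. Also $|H(\theta)|=O(1/\operatorname{dist}(\theta,\{\phi_l\}))$ uniformly in $N$. Hence (R1) holds for all large $N$.

Consider a unit-gain path at angle $\phi$ and an interval of midpoint $\bar\theta$ and width $w$. The value of $F$ is $\Pi_w(e^{j(\bar\theta-\phi)})$, where
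$$\Pi_w(z)=\sum_n\operatorname{sinc}(nw/2)z^n.$$
A unimodular root of $\Pi_w$ is also a root of $z^{N-1}\Pi_w(1/z)$. The resultant of these two polynomials, with formal degrees $N-1$, is entire in $w$. It equals $\pm1$ at $w=2\pi$, where $\Pi_w=1$. So only finitely many pairs with $w\in[0,2\pi]$ and $|z|=1$ satisfy $\Pi_w(z)=0$.

Unless $\phi_1-\phi_2$ lies in a finite set modulo $2\pi$, the map $\boldsymbol\beta\mapsto F_h(p)$ is therefore onto $\mathbb C$ for every $p\in\mathcal D$. The proof of Lemma 1 now gives (R2) and (R3) almost surely on the event that (R1) holds.

*Step 2: Good parameters.* Put $z=e^{j\theta}$, $z_l=e^{j\phi_l}$, $b_l=\beta_lz_l$ and $\omega_l=z_l^{-N}$. Then
$$H=z^NX(z)-Y(z),\qquad X=\sum_l\frac{b_l\omega_l}{z-z_l},\qquad Y=\sum_l\frac{b_l}{z-z_l}.$$
Regard the $\omega_l$ as free unimodular parameters. Let $\mathcal G$ be the open set of $(\boldsymbol\phi,\boldsymbol\beta,\boldsymbol\omega)$ on which:

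1. the $z_l$ are distinct, the $b_l$ are nonzero, and $\sum_lb_l\ne0$;
2. $X$ and $Y$ have no common zero in $\mathbb C$;
3. $\infty>|X|>|Y|>0$ on some arc of the unit circle.

This set has full measure. For condition 2, the $L-1$ zeros of $Y$ do not depend on $\boldsymbol\omega$, and at each of them $X$ is a nonzero linear form in $\boldsymbol\omega$. For condition 3, the function $\ln|X/Y|$ vanishes at $\theta=\phi_1$, where its derivative is
$$\Re\Big[\frac{jz_1}{b_1}\sum_{l\ge2}\frac{b_l(\omega_l/\omega_1-1)}{z_1-z_l}\Big].$$
Since $L\ge2$, this is nonzero almost everywhere.

By the Riemann–Lebesgue lemma, $(e^{-jN\phi_l})_l$ becomes uniform and independent of $(\boldsymbol\phi,\boldsymbol\beta)$ as $N\to\infty$. The parameters thus lie in a compact subset of $\mathcal G$ with limiting probability arbitrarily close to one. It therefore suffices to consider a sequence of channels, with $N\to\infty$, whose parameters converge to a point of $\mathcal G$, and to show that they are eventually pinned. Below, $X$ and $Y$ denote the limiting functions.

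*Step 3: Loops in the sidelobes.* Fix $\vartheta\in(-\pi,\pi)$ in the arc of condition 3, and let a subscript $0$ denote evaluation there. Choose $w\in(0,2\pi)$ with $s:=\operatorname{sinc}(w/2)=|Y_0/X_0|$. Choose $\vartheta_N=\vartheta+O(1/N)$ with $e^{jN\vartheta_N}X_0=Y_0/s$. Then
$$H(\vartheta_N+x/N)\to Y_0(e^{jx}/s-1)$$
in $C^1$ on compact sets. The limit has integral zero over $(-w/2,w/2)$. This zero is transversal, because
$$\Im\big[(e^{jw/2}-s)^2\big]=2(\cos(w/2)-s)\sin(w/2)\ne0.$$
For large $N$, the channel therefore has a loop $p$ near $\vartheta_N$, of width $(w+o(1))/N<2\pi W/N$.

Consider a tangent perturbation with $\dot b_l\in\mathbb C$ and $\dot\phi_l=\xi_l/N$, where $\xi_l\in\mathbb R$. Near $\vartheta$, its pattern is $z^N\dot X-\dot Y+o(1)$, with
$$\dot X=\sum_l\frac{(\dot b_l-j\xi_lb_l)\omega_l}{z-z_l},\qquad\dot Y=\sum_l\frac{\dot b_l}{z-z_l}.$$
Consequently,
$$Nv_p(\dot h)\to w\,(\dot X_0Y_0-X_0\dot Y_0)/X_0.\tag{12}$$

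Carry out this construction at $2L-1$ distinct points $\vartheta$, and suppose that all the limits (12) vanish. The numerator of $\dot XY-X\dot Y$ has degree at most $2L-2$, so it vanishes identically. The coefficients of the double poles give $\xi_l=0$ for every $l$. By conditions 1 and 2, the numerator of $Y$ has degree $L-1$ and divides that of $\dot Y$. Hence $\dot{\mathbf b}=\alpha\mathbf b$ for some $\alpha\in\mathbb C$.

The limiting real-linear map thus has kernel $\{(\dot{\mathbf b},\boldsymbol\xi)=(\alpha\mathbf b,0)\}$. For finite $N$, the kernel always contains this subspace, which corresponds to $\dot h=\alpha h$. Rank is lower semicontinuous, so the kernel equals this subspace for large $N$. It follows that the path parametrization is an immersion at $h$, and that the only tangent vectors annihilated by all loops are the multiples of $h$.

*Step 4: From tangent vectors to nearby channels.* Fix such an $N\ge2L$, and let $g^{(m)}\to h$ in $\mathcal M_L$. Pass to a subsequence along which the $L$ path angles converge. The monic polynomial with roots $e^{-j\phi_l^{(m)}}$ gives a linear recurrence for $g^{(m)}$. Its limit $Q$ gives a recurrence for $h$, so
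$$\sum_l\beta_lQ(\bar z_l)\bar z_l^{\,n}=0,\qquad0\le n<L.$$
By the Vandermonde determinant, $Q(\bar z_l)=0$ for every $l$. After relabeling, the angles of $g^{(m)}$ therefore converge to those of $h$, and then so do the gains.

Thus, if $r\to0$ with $0\neq r\perp h$ and $h+r\in\mathcal M_L$, every limit of $r/\|r\|$ is a unit tangent vector orthogonal to $h$. By Step 3, some loop does not annihilate it. Hence $h$ is pinned. ∎
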